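\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Molecules that cannot be told apart by the positions\\ of their noise-free common lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples in cryo-electron microscopy often contain several conformations of a molecule, and their images have to be sorted accordingly. The max-cut algorithm of Aizenbud and Shkolnisky sorts them using the positions of detected common lines. Its guarantee assumes that a line detected between different classes is uniformly distributed. It is natural to ask whether it would suffice that the molecules be very different.

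We show that it would not, for any algorithm that sees the images only through these positions. We consider clean, centered images, with lines detected by maximal normalized correlation. For fixed $K$ and large $L$, we construct $K$ nearly orthogonal molecules, polynomials of degree at most $L$ on a ball, for which every detected line is exactly where it would be in a homogeneous data set. Tuples with this last property lie close to typical ones. With high probability, the relative distance from $K$ Gaussian molecules to the nearest such tuple has order exactly $\sqrt{\log L/L}$ if they are independent, and $1/\sqrt L$ if they have a fixed correlation in $(0,1)$. In the second case we also treat the unperturbed molecules. With uniformly random views and adversarial errors of size $\varepsilon$ in the positions, a growing number $N=o(\varepsilon^2L^{5/2}/\sqrt{\log L})$ of images cannot be classified better than by chance.
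\end{abstract}

\section{Introduction}

Single particle cryo-electron microscopy (cryo-EM) recovers the structure of a molecule from two-dimensional projections taken in unknown directions. The Fourier transforms of two projections of the same molecule agree along a line through the origin. This common line is detected by searching for the pair of radial lines with the largest normalized correlation, and the positions of the detected lines are used to estimate the orientations of the images~\cite{SS}. When the sample contains several molecules or conformations, one must also decide which of them produced each image.

Some methods make this decision by fitting three-dimensional models, through their likelihood~\cite{Scheres} or their covariance~\cite{AndenSinger}. Others use common lines, and these fall into two groups. The first group uses the \emph{values} along the lines, and measures how well the best pair of lines matches~\cite{HK,Shatsky,Verbeke}. The second uses the \emph{positions} of the lines, and tests whether they fit one arrangement of planes in space. It includes the max-cut algorithm of Aizenbud and Shkolnisky~\cite{AS} and the algebraic clustering algorithm of Muller, Duncan, Verbeke and Kileel~\cite{MDVK}.

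The work closest to ours is~\cite{AS}. It gives each pair of images a score that measures the inconsistency of their detected line with their estimated rotations, and looks for a maximum cut in the resulting graph. For two equal classes and many images, Theorem~8 of~\cite{AS} gives precision $0.87-3.555\varepsilon$ under three assumptions. The rotations are accurate to within $\varepsilon$, so are the lines detected inside a class, and the lines detected between classes are uniformly distributed. The authors note that the third assumption may fail, and that a lower bound on the expected score between classes could take its place. The later exact recovery theorems of Fan, Khoo and Zhao~\cite{FKZ}, for joint clustering and synchronization, also assume that measurements between classes are uniform. We know of no work that derives such an assumption from the molecules, or that determines whether this can be done.

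We show that no positive lower bound on the score follows from the molecules being far apart. Call a tuple of molecules \emph{camouflaged} if, for clean centered images in any two non-parallel views, the line is detected exactly where the two Fourier planes meet. All scores then vanish at the true rotations, and the positions carry no information about the classes, however many images there are. Contrived examples are easy to find, such as a molecule together with a multiple of itself. Our main result, Theorem~\ref{thm:main}, is that a fixed number of \emph{independent} Gaussian molecules of resolution $L$ can be camouflaged by a relative change of size $O(\sqrt{\log L/L})$, with high probability. The change does not increase the resolution, and its order is optimal. In the resulting data set the detected correlation is $1$ inside a class and tends to $0$ between classes. Thus a threshold on the values classifies every image, while the positions are useless. For a fixed correlation in $(0,1)$ between the molecules, the optimal order is $1/\sqrt L$.

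The underlying reason is that a molecule has about $L^3$ coefficients, whereas camouflage can be enforced by about $L^2$ quadratic equations, together with some strict inequalities. Counting does not give a real solution of these equations, let alone a nearby one that satisfies the inequalities. We use the real Pauli basis of the space of matrices to replace the equations by bilinear ones, and solve those by successive orthogonal projections. Choosing vectors one at a time so that quadratic conditions become linear is a classical device~\cite{Brauer,Leep}. Its advantage here is that each step produces a conditionally Gaussian vector, which lets us verify the inequalities for all views at once. The lower bounds use the second moment method.

Section~\ref{sec:problem} defines camouflage, and Section~\ref{sec:prelim} introduces the random molecules. The construction is described in Section~\ref{sec:construction}, and the matching bounds are proved in Section~\ref{sec:bounds}. Section~\ref{sec:further} treats other spectra and unperturbed molecules. Section~\ref{sec:conclusion} discusses the limits of the results.

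\section{Problem formulation}\label{sec:problem}

A molecule is a function $\phi:\R^3\to\R$. Given molecules $\phi_1,\dots,\phi_K$, rotations $R_i\in SO(3)$ and labels $a_i\in\{1,\dots,K\}$, the clean images are
\[
P_i(x,y)=\int\phi_{a_i}\big(R_i(x,y,z)^T\big)\,dz,\qquad i=1,\dots,N .
\]
We identify a molecule $\phi$ with its \emph{line map} $f$, which sends $u\in S^2$ to the function $r\mapsto\hat\phi(ru)$ on $\R$. By the projection-slice theorem, the radial line of $\hat P_i$ in a direction $\xi$ of the $xy$-plane is $f_{a_i}(R_i\xi)$. An image therefore shows a line map on a great circle.

Lines are compared in the inner product $\ip{F}{F'}=\int F(r)\overline{F'(r)}\,\omega(r)\,dr$, which is real because the molecules are real. The weight $\omega$ is any even function with $0<\omega(r)\le 1+r^2$ almost everywhere. We write $|\cdot|$ for the corresponding norm, and consider only molecules with continuous line maps. Integrals over $S^2$ use the uniform probability measure, and
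\[
\|f\|^2=\int|f(u)|^2\,du .
\]
For $\omega(r)=r^2$, this norm is a multiple of the $L^2(\R^3)$ norm of $\phi$. The normalized correlation is
\[
k_{fg}(u,v)=\frac{\ip{f(u)}{g(v)}}{|f(u)|\,|g(v)|}.
\]
The \emph{detected line} between $P_i$ and $P_j$ is a pair of unit vectors $(\tilde c_{ij},\tilde c_{ji})$ in the $xy$-plane, taken up to a common sign, that maximizes $k_{f_{a_i}f_{a_j}}(R_i\tilde c_{ij},R_j\tilde c_{ji})$. Ties are broken by a fixed rule. At the true rotations, the score of~\cite{AS} is
\begin{equation}\label{eq:score}
w_{ij}=\|R_i\tilde c_{ij}-R_j\tilde c_{ji}\|.
\end{equation}

\begin{definition}\label{def:cam}
A family of molecules with nowhere vanishing line maps is camouflaged if the following holds for any two members $f,g$, possibly equal. For any two distinct great circles $A,B$, the maximizers of $k_{fg}$ on $A\times B$ are exactly the two pairs $(w,w)$ with $w\in A\cap B$.
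\end{definition}

\begin{lemma}\label{lem:diag}
If $f,g$ belong to a camouflaged family, then there is a constant $\Gamma$ such that
\begin{equation}\label{eq:diag}
k_{fg}(u,v)\le\Gamma=k_{fg}(w,w)\qquad\text{for all }u,v,w\in S^2 .
\end{equation}
Conversely, a family is camouflaged if each pair of its members satisfies~\eqref{eq:diag} for some $\Gamma$, with strict inequality whenever $u\ne v$.
\end{lemma}
\begin{proof}
For linearly independent $u,v,w$, take $A$ through $u,w$ and $B$ through $v,w$. This gives $k_{fg}(u,v)\le k_{fg}(w,w)$, which extends to all triples by continuity. The case $u=v$ shows that $k_{fg}(w,w)$ is constant. The converse is immediate.
\end{proof}

Following~\cite{AS}, a partition into $K$ classes has \emph{precision} at least $p$ if, after renumbering, a fraction at least $p$ of each class comes from the corresponding molecule. By \emph{random labels} we mean a uniformly random division of the images into $K$ equal classes, independent of the molecules and the rotations.

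\begin{lemma}\label{lem:blind}
Suppose that the molecules are camouflaged, no two viewing directions are parallel, and the labels are random. Any algorithm that is given the molecules, the true rotations and the detected lines has precision at most $1/K+o(1)$, with probability tending to one as $N\to\infty$.
\end{lemma}
\begin{proof}
The detected lines depend only on the rotations, so the output is independent of the labels. Its largest class has some size $n\ge N/K$. Given the output, the number of images of any one molecule in this class is hypergeometric, with mean $n/K$ and variance at most $n$. Chebyshev's inequality finishes the proof.
\end{proof}

Lemma~\ref{lem:blind} applies to both classification algorithms of~\cite{AS}, and remains applicable if the score or the max-cut solver is replaced. Our goal is to find how far a typical tuple of molecules is from a camouflaged one.

\section{Random molecules: polynomials on the sphere}\label{sec:prelim}

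Let $H_d$ be the space of real homogeneous polynomials of degree $d$, restricted to $S^2$. It has dimension $(d+1)(d+2)/2$. It is the sum of the spaces of spherical harmonics of degrees $d,d-2,\dots$, so $H_{d-2}\subset H_d$. Fix a small constant $c_0>0$.

\begin{definition}\label{def:model}
A model of resolution $L$ is a space of line maps
\[
V=\Big\{u\mapsto\sum_{n=1}^S f^n(u)e_n\ :\ f^n\in H_{d_n}\Big\},
\]
where the $e_n$ are orthonormal and $\overline{e_n(r)}=e_n(-r)=(-1)^{d_n}e_n(r)$. We require that $S\le L/c_0$, that all $d_n\le L$, and that for each parity at least $c_0L$ of the $d_n$ have this parity and are at least $L/2$.
\end{definition}

Our main example consists of compactly supported molecules.

\begin{lemma}\label{lem:ball}
For large $L$, the polynomials of degree at most $L$ on the unit ball, extended by zero, form a model of resolution $L$, with degrees $0,1,\dots,L$.
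\end{lemma}

We prove this in Appendix~\ref{app:ball}. A second example is the \emph{shell model}, versions of which are used in~\cite{BBKPWW,Balanov}. Here $\hat\phi$ has angular bandlimit $L$ on each of $\Theta(L)$ disjoint shells. A shell with real radial profile $z$ contributes the normalized functions $z(|r|)$ and $i\operatorname{sign}(r)z(|r|)$, whose degrees are respectively the even and the odd member of $\{L-1,L\}$.

Put $D_n=\dim H_{d_n}$ and $D=\dim V\asymp L^3$. A \emph{Gaussian molecule} is a centered Gaussian vector in $V$ with covariance $I/D$. Its norm is concentrated near $1$, so all distances below are relative distances. Let $\Sigma_\rho$ be the $K\times K$ matrix with $1$ on the diagonal and $\rho$ elsewhere. Gaussian molecules $f_1,\dots,f_K$ are \emph{$\rho$-correlated} if
\begin{equation}\label{eq:mix}
f_a=\sum_b(\Sigma_\rho^{1/2})_{ab}\,h_b
\end{equation}
for independent Gaussian molecules $h_1,\dots,h_K$.

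The components $f^n$ of a Gaussian molecule are independent. By the addition theorem for spherical harmonics, the covariance of $f^n$ is
\[
\kappa_n(u,v)=\frac1D\sum_{\ell=d_n,d_n-2,\dots}(2\ell+1)Q_\ell(u\cdot v),
\]
where $Q_\ell$ is the Legendre polynomial. We will use the consequences
\begin{equation}\label{eq:var}
\sigma_n^2:=\kappa_n(u,u)=\frac{D_n}D=O(1/L),\qquad
\int\kappa_n(u,v)^2\,dv=\frac{D_n}{D^2},\qquad
s^2:=\sum_n\sigma_n^4\asymp\frac1L .
\end{equation}
Let $\kappa=\sum_n\kappa_n$, so that $\kappa(u,u)=1$. Writing $\theta$ for the angle between $u$ and $v$, we set
\[
\eta=\sqrt{\frac{\log L}{L}},\qquad m(u,v)=\min\{1,L^2\theta^2\},\qquad
G_f(u,v)=|f(u)||f(v)|-\ip{f(u)}{f(v)}.
\]
Throughout, $K$ is fixed, and ``with high probability'' means with probability tending to one as $L\to\infty$. Unless stated otherwise, the positive constants $c,C$ depend only on $K$ and $c_0$. They may change from line to line.

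A polynomial of degree at most $L$ restricts on a great circle to a trigonometric polynomial of degree at most $L$. By Bernstein's inequality, each differentiation along the circle multiplies its supremum by at most $L$. In particular, there is a set of $O(L^2)$ points of $S^2$, namely a $1/(2L)$-net, on which every such polynomial attains half of its maximal absolute value. For polynomials of degree at most $L$ in each of $u$ and $v$, a quarter of the maximum is attained on a fixed set of $O(L^4)$ pairs. We call this the \emph{net bound}.

\begin{lemma}\label{lem:gauss}
Let $f,g$ be $\rho$-correlated Gaussian molecules, $0\le\rho\le1$. With high probability, for all $u,v\in S^2$,
\begin{enumerate}
\item[(a)] $1-\kappa(u,v)\ge c\,m(u,v)$;
\item[(b)] $|\ip{f(u)}{g(v)}-\rho\,\kappa(u,v)|\le C\eta$, and $|f(u)|^2=1+O(\eta)$;
\item[(c)] $G_f(u,v)\ge c\,m(u,v)$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:gauss}, uses only the conditions on the list of degrees in Definition~\ref{def:model}.

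\section{Description of the construction}\label{sec:construction}

We start from independent Gaussian molecules $h_1,\dots,h_K$. We modify them so that, in every direction, their lines are orthogonal and have equal norms, and so that these relations also hold to first order when one of the two directions moves. We may assume that $K$ is a power of two, by adding further independent molecules and discarding them at the end.

\paragraph{Grouping the components.}
In each parity, sort the components by decreasing degree and cut the list into groups of $K$, leaving fewer than $K$ over. Let $d'_j$ be the smallest degree in group $j$. Let $V'\subset V$ consist of the maps whose components in group $j$ lie in $H_{d'_j}$ for every $j$, and whose leftover components vanish. The largest degree in a group is at most the smallest degree in the preceding group. Hence the dimensions lost in the groups of one parity telescope to at most $K\dim H_L$. Together with the leftover components, this gives
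\begin{equation}\label{eq:codim1}
\dim V-\dim V'\le4K\dim H_L=O(L^2).
\end{equation}
We have $V'=\R^K\otimes U$, where $U=\bigoplus_jH_{d'_j}$ is a space of polynomial maps from $S^2$ to a Euclidean space. This identification preserves inner products of lines. For large $L$, the degrees $d'_j$ satisfy the conditions of Definition~\ref{def:model} with a smaller $c_0$.

\paragraph{Changing coordinates.}
The four matrices
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}
\]
are orthogonal matrices, and are mutually perpendicular in the trace inner product. Their Kronecker products of size $K$, divided by $\sqrt K$, therefore form an orthonormal basis $M_1,\dots,M_{K^2}$ of $\R^{K\times K}$ with
\begin{equation}\label{eq:pauli}
M_\alpha^TM_\alpha=I/K .
\end{equation}
Write $M_\alpha^{(a)}$ for column $a$ of $M_\alpha$. Any $\bar h_1,\dots,\bar h_K\in V'$ have a unique expansion
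\begin{equation}\label{eq:expand}
\bar h_a=\sum_{\alpha}M_\alpha^{(a)}\otimes p_\alpha,\qquad p_\alpha\in U,
\end{equation}
and the map $(\bar h_a)\mapsto(p_\alpha)$ is a linear isometry.

\paragraph{Projecting.}
Let $\Omega_1,\Omega_2,\Omega_3$ be the derivatives along the rotations about the coordinate axes. They preserve each $H_d$, and they span the tangent plane at every point of $S^2$. Let $\Omega_0$ be the identity. Given $q_1,\dots,q_{\beta-1}\in U$, define
\begin{equation}\label{eq:Ubeta}
U_\beta=\big\{p\in U:\ \ip{\Omega_iq_\alpha(u)}{p(u)}=0\text{ for all }u\in S^2,\ \alpha<\beta,\ 0\le i\le3\big\}.
\end{equation}
Each inner product in~\eqref{eq:Ubeta} is an element of $H_{2L}$ that depends linearly on $p$. Thus $U_\beta$ is a subspace, and
\begin{equation}\label{eq:codim2}
\dim U-\dim U_\beta\le4K^2\dim H_{2L}=O(L^2).
\end{equation}
Algorithm~\ref{alg} combines these steps.

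\begin{algorithm}[ht]
\caption{Preparing molecules for camouflage}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $h_1,\dots,h_K\in V$.
\State $\bar h_a\gets$ the orthogonal projection of $h_a$ onto $V'$, for $a=1,\dots,K$.
\State Compute $p_1,\dots,p_{K^2}$ from~\eqref{eq:expand}.
\For{$\beta=1$ to $K^2$}
\State $q_\beta\gets$ the orthogonal projection of $p_\beta$ onto $U_\beta$. \Comment{In particular, $q_1=p_1$.}
\EndFor
\State \Return $h'_a=\sum_\alpha M_\alpha^{(a)}\otimes q_\alpha$, for $a=1,\dots,K$.
\end{algorithmic}
\end{algorithm}

The camouflaged molecules will be linear combinations of $h'_1,\dots,h'_K$.

\section{Upper and lower bounds}\label{sec:bounds}

\begin{theorem}\label{thm:main}
Fix $K\ge2$. Let $f_1,\dots,f_K$ be $\rho$-correlated Gaussian molecules in a model $V$ of resolution $L$, where $\rho\in[0,1)$ may depend on $L$. There are constants $c,C,C_1$ such that the following hold with high probability.
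\begin{enumerate}
\item There is a camouflaged tuple $g_1,\dots,g_K\in V$ with $\max_a\|g_a-f_a\|\le C\eta$. If $\rho\ge C_1\eta$, the bound improves to $C/\sqrt L$. For $a\ne b$, the largest normalized correlation between a line of $g_a$ and a line of $g_b$ is $\max\{\rho,C_1\eta\}$.
\item If $\rho=0$, then every camouflaged tuple $g_1,\dots,g_K$ satisfies $\max_a\|g_a-f_a\|\ge c\eta$.
\item If $\rho\in(0,1)$ is fixed, then every camouflaged tuple satisfies $\max_a\|g_a-f_a\|\ge c(1-\rho^2)/\sqrt L$.
\end{enumerate}
In parts 2 and 3, the $g_a$ need not belong to $V$.
\end{theorem}

For $\rho=0$, the molecules in part 1 are nearly orthogonal, since the $f_a$ are. Parts 2 and 3 show that allowing a higher resolution would not improve the order of the distance. We proceed in four steps:
\begin{enumerate}
\item Show that Algorithm~\ref{alg} moves its input by $O(1/\sqrt L)$, and that the matrix of inner products of the output lines is nearly scalar, with an error that vanishes to second order at $u=v$.
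\item Mix the outputs, so that the scalar part dominates the error for every pair of molecules.
\item For $\rho=0$, show that correlations of order $\eta$ are too widely spread to be removed by a smaller perturbation.
\item For fixed $\rho>0$, show that the correlation along $u=v$ fluctuates on the scale $1/\sqrt L$.
\end{enumerate}

\begin{lemma}\label{lem:core}
Apply Algorithm~\ref{alg} to independent Gaussian molecules, and set $q=K^{-1/2}(q_1,\dots,q_{K^2})$. With high probability, $\max_a\|h'_a-h_a\|\le C/\sqrt L$, and for all $a,b,u,v$,
\begin{gather}
c\le|q(u)|\le C,\qquad G_q(u,v)\ge c\,m(u,v),\label{eq:q}\\
\big|\ip{h'_a(u)}{h'_b(v)}-\mathbf 1_{a=b}\ip{q(u)}{q(v)}\big|\le C\eta\,m(u,v).\label{eq:kernel}
\end{gather}
\end{lemma}

\begin{proof}
The $p_\alpha$ are independent Gaussian vectors in $U$ with covariance $I/D$. Since $1/(2K)\le\dim U/D\le1$ for large $L$, Lemma~\ref{lem:gauss} applies to them up to a bounded scale factor. The subspace $U_\beta$ depends only on $p_1,\dots,p_{\beta-1}$. Given these vectors, $q_\beta$ and $p_\beta-q_\beta$ are therefore independent centered Gaussian vectors.

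By~\eqref{eq:codim1} and~\eqref{eq:codim2}, the variables $D\|h_a-\bar h_a\|^2$ and, conditionally, $D\|p_\beta-q_\beta\|^2$ are chi-squared with $O(L^2)$ degrees of freedom. They are all $O(L^2)$ with high probability. As~\eqref{eq:expand} is an isometry, we get $\|h'_a-h_a\|\le C/\sqrt L$.

We next show, by induction on $\beta$, that with high probability
\begin{equation}\label{eq:sup}
\sup_v|q_\beta(v)|\le2,\qquad\sup_{u,v}|\ip{q_\alpha(u)}{q_\beta(v)}|\le C\eta\quad(\alpha<\beta).
\end{equation}
Condition on $p_1,\dots,p_{\beta-1}$, and assume~\eqref{eq:sup} for the earlier indices. Then~\eqref{eq:sup} says that $q_\beta$ lies in a fixed symmetric convex set $\mathcal C\subset U$. We first check that $p_\beta\in\mathcal C$ with high probability. The bound $\sup|p_\beta|\le2$ follows from Lemma~\ref{lem:gauss}(b). For fixed $u,v$, the variable $\ip{q_\alpha(u)}{p_\beta(v)}$ is centered Gaussian, with variance at most $|q_\alpha(u)|^2\dim H_L/D=O(1/L)$. For a large enough constant $C$, its absolute value exceeds $C\eta/4$ with probability at most $L^{-5}$. The net bound then gives the second condition.

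Anderson's inequality~\cite{Anderson} states that $\Pr(Z\in\mathcal C)\ge\Pr(Z+Z'\in\mathcal C)$ for independent centered Gaussian vectors $Z,Z'$ and any symmetric convex set $\mathcal C$. Taking $Z=q_\beta$ and $Z'=p_\beta-q_\beta$ completes the induction.

Now fix $\alpha<\beta$, and let $\gamma$ be a unit speed great circle with $\gamma(0)=v$ and $\gamma(\theta)=u$. By~\eqref{eq:Ubeta}, the function $t\mapsto\ip{q_\alpha(\gamma(t))}{q_\beta(v)}$ and its derivative vanish at $0$. By~\eqref{eq:sup} and Bernstein's inequality, its second derivative is at most $CL^2\eta$ in absolute value. Taylor's theorem and~\eqref{eq:sup} give
\begin{equation}\label{eq:cross}
|\ip{q_\alpha(u)}{q_\beta(v)}|\le C\eta\,m(u,v).
\end{equation}
Exchanging $u$ and $v$ gives the same bound for $\alpha>\beta$. By the definition of the output,
\[
\ip{h'_a(u)}{h'_b(v)}=\sum_{\alpha,\beta}(M_\alpha^TM_\beta)_{ab}\ip{q_\alpha(u)}{q_\beta(v)}.
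\]
By~\eqref{eq:pauli}, the terms with $\alpha=\beta$ sum to $\mathbf 1_{a=b}\ip{q(u)}{q(v)}$. The other terms are bounded by~\eqref{eq:cross}. This proves~\eqref{eq:kernel}.

The upper bound in~\eqref{eq:q} follows from~\eqref{eq:sup}. For the lower bounds we use the block $q_1=p_1$, which was not changed. We have $|q(u)|\ge|p_1(u)|/\sqrt K$, and the Cauchy--Schwarz inequality gives
\[
G_q(u,v)\ge\frac1K\sum_\alpha G_{q_\alpha}(u,v)\ge\frac1K\,G_{p_1}(u,v).
\]
Parts (b) and (c) of Lemma~\ref{lem:gauss} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For a unit vector $x\in\R^K$, let $g_x=\sum_ax_ah'_a$. Since $m(u,u)=0$, equation~\eqref{eq:kernel} gives $|g_x(u)|=|q(u)|$ exactly. For unit vectors $x,y$, it also gives
\begin{equation}\label{eq:corr}
k_{g_xg_y}(u,v)=x\cdot y-\frac{(x\cdot y)\,G_q(u,v)+O\big(\eta\,m(u,v)\big)}{|q(u)|\,|q(v)|}.
\end{equation}
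The fraction vanishes when $u=v$. By~\eqref{eq:q}, there is a constant $C_1$ such that it is positive whenever $u\ne v$ and $x\cdot y\ge C_1\eta$. By Lemma~\ref{lem:diag}, any set of unit vectors with pairwise inner products at least $C_1\eta$ thus gives a camouflaged family.

Take the $h_a$ from~\eqref{eq:mix}, and put $\rho'=\max\{\rho,C_1\eta\}$. Let $g_a=g_x$, where $x$ is row $a$ of $\Sigma_{\rho'}^{1/2}$. This tuple is camouflaged, and $\max k_{g_ag_b}=\rho'$ for $a\ne b$. Since $\|h_a\|\le2$ with high probability,
\[
\|g_a-f_a\|\le C/\sqrt L+C\,\|\Sigma_{\rho'}^{1/2}-\Sigma_\rho^{1/2}\|.
\]
The last term is zero if $\rho\ge C_1\eta$. Otherwise both square roots equal $I+O(\eta)$, and the term is $O(\eta)$.
\end{proof}

This proof gives more than $K$ molecules. For example, all $g_x$ with $x$ in a spherical cap of radius $\pi/5$ form one camouflaged family, so a continuum of conformations can be hidden as well.

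\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
It suffices to consider the first two molecules. Put $k=k_{f_1f_2}$. All the events below depend only on $f_1,f_2$, so the conclusions hold for all camouflaged pairs $g_1,g_2$ simultaneously. Given such a pair, let $d=\max_{a=1,2}\|g_a-f_a\|$ and
\[
\Delta_a(u)=\left|\frac{f_a(u)}{|f_a(u)|}-\frac{g_a(u)}{|g_a(u)|}\right|\le\frac{2|f_a(u)-g_a(u)|}{|f_a(u)|}.
\]
Lemma~\ref{lem:gauss}(b) gives $\|\Delta_a\|_{L^2}\le3d$. Also $|k-k_{g_1g_2}|(u,v)\le\Delta_1(u)+\Delta_2(v)$. By Lemma~\ref{lem:diag}, there is a constant $\Gamma$ with
\begin{equation}\label{eq:necessary}
\Big(\int|k(u,u)-\Gamma|^2du\Big)^{1/2}\le6d,\qquad k(u,v)\le\Gamma+\Delta_1(u)+\Delta_2(v).
\end{equation}

\emph{Part 2.} Let $X(u,v)=\ip{f_1(u)}{f_2(v)}$. Since $\E X(u,u)^2=s^2=o(\eta^2)$, Markov's inequality and the first bound in~\eqref{eq:necessary} give, with high probability,
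\begin{equation}\label{eq:Gamma}
\Gamma\le6d+o(\eta).
\end{equation}
We will average the second bound against a weight that favors large values of $X$ and has nearly uniform marginals. Define $t>0$ by $t^2s^2=\frac12\log L$, so that $t^2\asymp L\log L$, and put $z_n=t^2\sigma_n^4=O(\log L/L)$. For independent centered Gaussian variables $Z,Z'$,
\[
\E e^{tZZ'}=(1-t^2\operatorname{Var}Z\operatorname{Var}Z')^{-1/2}
\]
whenever the expression in parentheses is positive. Hence
\[
\Lambda:=\E e^{tX(u,v)}=\prod_n(1-z_n)^{-1/2}\ge L^{1/4}.
\]
Let $W=e^{tX}/\Lambda$, with marginals $W_1(u)=\int W(u,v)\,dv$ and $W_2(v)=\int W(u,v)\,du$. Put $\nu_n=\kappa_n(v,v')/\sigma_n^2\in[-1,1]$. The variance of $f_2^n(v)+f_2^n(v')$ is $2(1+\nu_n)\sigma_n^2$, so
\[
\E\,W(u,v)W(u,v')=\prod_n\frac{1-z_n}{\sqrt{1-2(1+\nu_n)z_n}}=e^{y+o(1)},\qquad y=\sum_nz_n\nu_n .
\]
The error is uniform, since $\sum_nz_n^2=O(\log^2L/L)$. We have $|y|\le\frac12\log L$, and therefore $|e^y-1|\le\sqrt L\,|y|$. By~\eqref{eq:var} and the Cauchy--Schwarz inequality,
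\[
\int|y|\,dv'\le\sum_nz_nD_n^{-1/2}=\frac{t^2}{D^2}\sum_nD_n^{3/2}=O\Big(\frac{\log L}L\Big).
\]
As $\E W_1(u)=1$, it follows that $\E\int(W_1-1)^2\to0$. The same holds for $W_2$. Thus, with high probability, $\iint W\ge3/4$ and $\|W_a\|_{L^2}\le2$ for $a=1,2$.

Let $\tau=(\log L)/(8t)\asymp\eta$. Where $X\le\tau$ we have $W\le L^{-1/8}$, so the set $\{X>\tau\}$ has $W$-mass at least $1/2$. On this set $k\ge\tau/2$, by Lemma~\ref{lem:gauss}(b). Averaging the second bound in~\eqref{eq:necessary} over this set with weight $W$ gives
\[
\frac\tau2\le\Gamma+2\int W_1\Delta_1+2\int W_2\Delta_2\le\Gamma+24d .
\]
Together with~\eqref{eq:Gamma}, this yields $30d\ge\tau/2-o(\eta)$, as required.

\emph{Part 3.} Let
\[
Y(u)=\ip{f_1(u)}{f_2(u)}-\frac\rho2\big(|f_1(u)|^2+|f_2(u)|^2\big).
\]
By Lemma~\ref{lem:gauss}(b) and a Taylor expansion, $k(u,u)=\rho+Y(u)+O(\eta^2)$ uniformly in $u$. Hence~\eqref{eq:necessary} gives
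\begin{equation}\label{eq:fluct}
6d\ge\Big(\int Y^2-\Big(\int Y\Big)^2\Big)^{1/2}-O(\eta^2).
\end{equation}
The maps $f_\pm=(f_1\pm f_2)/\sqrt{2(1\pm\rho)}$ are independent Gaussian molecules, and
\[
Y=(1-\rho^2)\sum_nY_n,\qquad Y_n=\tfrac12\big((f_+^n)^2-(f_-^n)^2\big).
\]
The $Y_n$ are independent and centered, and $Y_n$ has covariance $\kappa_n(u,v)^2$. By~\eqref{eq:var},
\begin{gather*}
\E\sum_n\int Y_n^2=s^2,\qquad
\operatorname{Var}\sum_n\int Y_n^2\le C\sum_n\sigma_n^8=O(L^{-3}),\qquad
\E\Big(\sum_n\int Y_n\Big)^2=\frac1D,\\
\E\Big(\sum_{n\ne n'}\int Y_nY_{n'}\Big)^2\le2\iint\Big(\sum_n\kappa_n^2\Big)^2\le\frac{2s^2}D .
\end{gather*}
By Chebyshev's inequality, the square root in~\eqref{eq:fluct} is $(1+o(1))(1-\rho^2)s$ with high probability. Since $s\asymp L^{-1/2}$ and $\eta^2=o(s)$, the result follows.
\end{proof}

\section{Further results}\label{sec:further}

\subsection{Prescribed spectra and shell correlations}

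Conformations usually agree better at low frequencies than at high ones, and the experiments in~\cite{AS} measure their similarity by the Fourier shell correlation. The construction allows such behavior. Divide a shell model into a fixed number $B$ of bands with equally many shells. Each band is a copy of one model $V_0$ of resolution $L$. Let the bands of $f_1,\dots,f_K$ be independent and centered Gaussian, with covariance $T_j\otimes I/\dim V_0$ in band $j$. Here $T_1,\dots,T_B$ are fixed positive semidefinite $K\times K$ matrices. They prescribe the power spectra and the shell correlations as step functions.

\begin{theorem}\label{thm:fsc}
In this setting, suppose that all entries of $T=T_1+\dots+T_B$ are positive. With high probability, the shell model contains a camouflaged tuple with $\max_a\|g_a-f_a\|\le C/\sqrt L$, where $C$ may also depend on $T_1,\dots,T_B$.
\end{theorem}
\begin{proof}
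Write band $j$ of $f_a$ as $\sum_b(T_j^{1/2})_{ab}h_{jb}$, with $KB$ independent Gaussian molecules $h_{jb}\in V_0$. Apply Lemma~\ref{lem:core} to all of them together, and define $g_a$ by replacing each $h_{jb}$ with $h'_{jb}$. The distance bound follows. Summing~\eqref{eq:kernel} over the bands gives
\[
\ip{g_a(u)}{g_b(v)}=T_{ab}\ip{q(u)}{q(v)}+O\big(\eta\,m(u,v)\big).
\]
Thus~\eqref{eq:corr} holds for $k_{g_ag_b}$, with the positive constant $T_{ab}/\sqrt{T_{aa}T_{bb}}$ in place of $x\cdot y$. For large $L$, Lemma~\ref{lem:diag} applies.
\end{proof}

\subsection{Unperturbed molecules}

Exact camouflage requires a perturbation. However, the guarantee in~\cite{AS} allows arbitrary errors of size $\varepsilon$ in the lines inside a class. If the same errors are allowed between classes, there is a lower bound for the Gaussian molecules themselves.

\begin{theorem}\label{thm:typical}
Fix $K\ge2$. There are constants $C_2,C_3$ for which the following holds. Let $f_1,\dots,f_K$ be $\rho$-correlated Gaussian molecules in a model of resolution $L$, with $\rho\ge C_2\eta$. Put $\delta=C_3L^{-1}\sqrt{\eta/\rho}$.
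\begin{enumerate}
\item With high probability, the score~\eqref{eq:score} is at most $\delta$ for every pair of clean images, whatever their views and classes.
\item Let the rotations be independent and uniform, and let the labels be random. Suppose that $0<\varepsilon\le1$, that $N\to\infty$ with $L$, and that
\[
N=o\big(\varepsilon^2\rho\,L^{5/2}/\sqrt{\log L}\big).
\]
Then an adversary who moves each detected line by an angle of at most $\varepsilon$ can ensure the following. Every algorithm that is given the molecules, the rotations and the moved lines has precision at most $1/K+o(1)$ with high probability.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gauss}(b), $k_{f_af_b}=(\Sigma_\rho)_{ab}\,\kappa+O(\eta)$ uniformly. Let $(u,v)$ maximize this function on two great circles, and let $w$ lie on both circles. Comparing the values at $(u,v)$ and $(w,w)$ gives $\rho(1-\kappa(u,v))\le C\eta$. By Lemma~\ref{lem:gauss}(a), $m(u,v)\le C\eta/\rho$. This is less than $1$ if $C_2$ is large, and then $\|u-v\|\le\theta\le\delta$. This proves part 1.

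In part 2 we have $N\delta^2/\varepsilon^2\to0$. Call a pair of images \emph{separated} if the angle $\psi$ between their planes satisfies $\sin\psi\ge2\delta/\varepsilon$. If $u$ lies on the first circle at angle $\chi$ from $w$, its distance from the second plane is $|\sin\chi|\sin\psi$. For a separated pair, part 1 therefore gives $|\sin\chi|\le\varepsilon/2$, and the same holds for $v$. Since $\|u-v\|\le\delta=o(1)$, both vectors are within an angle $\varepsilon$ of the same one of $\pm w$. The adversary moves the detected line of every separated pair to the intersection of the planes, and leaves the other lines alone.

A given pair fails to be separated with probability $O(\delta^2/\varepsilon^2)$. Hence, with high probability, only $o(N)$ images belong to such a pair, and this set of images depends only on the rotations. The input of the algorithm is determined by the molecules, the rotations and the labels of these images. Given all these, the remaining labels are arranged uniformly at random, with $N/K-o(N)$ in each class. The hypergeometric argument of Lemma~\ref{lem:blind} finishes the proof.
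\end{proof}

For fixed $\rho>0$, the scores between classes are thus $O(L^{-5/4}\log^{1/4}L)$. In comparison, the analysis in~\cite{AS} uses a mean score of $4/3$, obtained from the uniformity assumption.

\section{Conclusion}\label{sec:conclusion}

The uniformity assumption in the guarantee of~\cite{AS} cannot be replaced by a requirement that the molecules be far apart, even if the rotations are known and the images are clean. There are nearly orthogonal molecules whose detected lines have exactly the positions of a homogeneous data set. We determined the order of the distance to the nearest camouflaged tuple, both for independent Gaussian molecules and for a fixed positive correlation. A guarantee that covers these molecules must use more than the positions, for example the correlation values that the detection step already computes.

The results are asymptotic in $L$, and we have not optimized the constants. The molecules may take both signs. Exact camouflage is proved for normalized correlation, maximized over all angles, with no search over shifts. It persists under any corruption of the positions that is independent of the labels. Noise in the images need not be of this kind, since it may displace the lines more between classes than inside them, and so reveal the labels. We leave open how much information such noise restores.

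\appendix

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

We use the classical form of the Radon transform of orthogonal polynomials on a ball~\cite{Louis}, and include its short derivation. Let $\phi$ have degree $n$ and be orthogonal, in $L^2$ of the ball, to all polynomials of lower degree. Integrating monomials over a disc shows that the integral of $\phi$ over the plane $x\cdot u=t$ equals $(1-t^2)F_u(t)$ for $|t|\le1$, where $F_u$ is a polynomial of degree at most $n$. Moreover,
\[
\int_{-1}^1t^j(1-t^2)F_u(t)\,dt=\int\phi(x)(x\cdot u)^j\,dx .
\]
This vanishes for $j<n$. So $F_u=A(u)J_n$, where $J_n$ is the orthogonal polynomial of degree $n$ for the weight $1-t^2$. The case $j=n$ shows that $A\in H_n$.

It follows that the line map of any polynomial of degree at most $L$ has the form $\sum_{n=0}^LA_n(u)b_n$, where $A_n\in H_n$ and $b_n$ is the Fourier transform of $(1-t^2)J_n(t)\mathbf 1_{|t|\le1}$. The $b_n$ are linearly independent and decay like $r^{-2}$, so they have finite norms. They satisfy $\overline{b_n(r)}=b_n(-r)=(-1)^nb_n(r)$, so those of opposite parity are orthogonal.

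Apply the Gram--Schmidt process in the order $b_L,b_{L-1},\dots,b_0$. This gives orthonormal functions $e_n$ with the same symmetries, and $b_n\in\operatorname{span}(e_n,e_{n+2},\dots)$. The coefficient of $e_n$ in the line map is a real combination of $A_n,A_{n-2},\dots$, and so lies in $H_n$. We obtain an injective linear map from the polynomials of degree at most $L$ to $\bigoplus_{n=0}^LH_n$. Both spaces have dimension $\binom{L+3}3$, so the map is onto. For large $L$, the degrees satisfy Definition~\ref{def:model} with $c_0=1/5$. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

(a) The Legendre polynomials have the expansion~\cite[Section 4.9]{Szego}
\[
Q_\ell(\cos\theta)=\sum_{j=0}^\ell\lambda_j\lambda_{\ell-j}\cos\big((\ell-2j)\theta\big),\qquad\lambda_j=4^{-j}\binom{2j}j .
\]
Induction gives $\lambda_j\ge(4j+1)^{-1/2}$, and hence $\lambda_j\lambda_{\ell-j}\ge1/(2\ell+1)$. Since $Q_\ell(1)=1$,
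\[
(2\ell+1)\big(1-Q_\ell(\cos\theta)\big)\ge\sum_{j=0}^\ell\big(1-\cos((\ell-2j)\theta)\big).
\]
Every $\ell\le L/2$ occurs in at least $c_0L$ of the kernels $\kappa_n$. With $M=\lfloor L/4\rfloor$, we obtain
\[
1-\kappa(u,v)\ge\frac c{L^2}\sum_{\ell\le L/2}(2\ell+1)\big(1-Q_\ell(\cos\theta)\big)\ge\frac cL\sum_{j=1}^M(1-\cos j\theta).
\]
If $\theta\le\pi/M$, then $1-\cos j\theta\ge2j^2\theta^2/\pi^2$, and the right side is at least $cL^2\theta^2$. If $\pi/M\le\theta\le\pi$, then $\sum_{j=1}^M\cos j\theta\le1/(2\sin(\theta/2))\le M/2$, and the right side is at least $c$.

(b) For fixed $u,v$, the difference $\ip{f(u)}{g(v)}-\rho\kappa(u,v)$ is a sum of $O(L)$ independent centered variables, each of subexponential norm $O(1/L)$. By the tail bound for such sums~\cite[Theorem 2.8.1]{Vershynin}, its absolute value exceeds $x$ with probability at most $2\exp(-cL\min\{x^2,x\})$. Take $x$ to be a large multiple of $\eta$ and use the net bound. The statement about $|f(u)|^2$ is the case $\rho=1$, $u=v$.

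(c) Let $E(u,v)=\ip{f(u)}{f(v)}-\kappa(u,v)$, so that $\sup|E|\le C\eta$ by (b). Let $\gamma$ be a unit speed great circle from $v$ to $u$. Then
\[
E(u,u)+E(v,v)-2E(u,v)=\int_0^\theta\!\!\int_0^\theta\partial_t\partial_{t'}E\big(\gamma(t),\gamma(t')\big)\,dt\,dt' .
\]
By Bernstein's inequality, this is $O(\eta L^2\theta^2)$. It is also $O(\eta)$, and hence $O(\eta\,m(u,v))$. In the same way, $|E(u,u)-E(v,v)|\le C\eta\min\{1,L\theta\}$. Since $|f(u)|^2=1+E(u,u)$, this gives $(|f(u)|-|f(v)|)^2\le C\eta^2m(u,v)$. Therefore
\[
G_f(u,v)=\tfrac12|f(u)-f(v)|^2-\tfrac12\big(|f(u)|-|f(v)|\big)^2\ge1-\kappa(u,v)-C\eta\,m(u,v),
\]
and (a) finishes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AS} Y.~Aizenbud and Y.~Shkolnisky. A max-cut approach to heterogeneity in cryo-electron microscopy. arXiv:1609.01100, 2016 (revised version).
\bibitem{AndenSinger} J.~And\'en and A.~Singer. Structural variability from noisy tomographic projections. arXiv:1710.09791, 2017.
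\bibitem{Anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{Balanov} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer and N.~Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.
\bibitem{BBKPWW} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66:236--319, 2023.
\bibitem{Brauer} R.~Brauer. A note on systems of homogeneous algebraic equations. \emph{Bull. Amer. Math. Soc.}, 51:749--755, 1945.
\bibitem{FKZ} Y.~Fan, Y.~Khoo and Z.~Zhao. Joint community detection and rotational synchronization via semidefinite programming. arXiv:2105.06031, 2021.
\bibitem{HK} G.~T. Herman and M.~Kalinowski. Classification of heterogeneous electron microscopic projections into homogeneous subsets. \emph{Ultramicroscopy}, 108:327--338, 2008.
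\bibitem{Leep} D.~B. Leep. Systems of quadratic forms. \emph{J. Reine Angew. Math.}, 350:109--116, 1984.
\bibitem{Louis} A.~K. Louis. Orthogonal function series expansions and the null space of the Radon transform. \emph{SIAM J. Math. Anal.}, 15:621--633, 1984.
\bibitem{MDVK} T.~Muller, A.~L. Duncan, E.~J. Verbeke and J.~Kileel. Algebraic constraints and algorithms for common lines in cryo-EM. arXiv:2403.16879, 2024.
\bibitem{Scheres} S.~H.~W. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. \emph{J. Struct. Biol.}, 180:519--530, 2012.
\bibitem{Shatsky} M.~Shatsky, R.~J. Hall, E.~Nogales, J.~Malik and S.~E. Brenner. Automated multi-model reconstruction from single-particle electron microscopy data. \emph{J. Struct. Biol.}, 170:98--108, 2010.
\bibitem{SS} A.~Singer and Y.~Shkolnisky. Three-dimensional structure determination from common lines in cryo-EM by eigenvectors and semidefinite programming. \emph{SIAM J. Imaging Sci.}, 4:543--572, 2011.
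\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{Verbeke} E.~J. Verbeke, Y.~Zhou, A.~P. Horton, A.~L. Mallam, D.~W. Taylor and E.~M. Marcotte. Separating distinct structures of multiple macromolecular assemblies from cryo-EM projections. \emph{J. Struct. Biol.}, 209:107416, 2020.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
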